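# Exact Purification and the Sharp Duality Gap for Lipschitz Policies in Continuous-Space Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Lagrangian duality for constrained Markov decision processes (MDPs) over deterministic policies of limited regularity. In non-atomic MDPs the duality gap vanishes when every measurable policy is allowed, but such policies may switch between actions arbitrarily fast. Under a smoothness condition on the noise, we prove that any mixture of deterministic policies has exactly the values of one stationary deterministic policy that switches among them across a surface of bounded area. The bound involves no accuracy parameter and requires no continuity of the drift or the rewards. We deduce that the duality gap over $L$-Lipschitz deterministic policies is $O(1/L)$, however poorly this class approximates an optimal policy. A lower bound matches the dependence on $L$, the horizon, the noise regularity, the action range, and the feasibility margin. The constant is polynomial in the state dimension and the number of constraints. By comparison, the worst-case approximation error of the class is $\Theta(L^{-1/2})$ for Lipschitz problem data and constant for measurable data. To our knowledge, these are the first sharp duality bounds for Lipschitz policies in constrained MDPs.

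## 1 Introduction

Constrained MDPs describe control problems in which a reward is maximized subject to requirements on other long-run quantities [1]. Many algorithms for them work with the Lagrangian, which is justified by strong duality over stochastic policies [16]. Rozada, Ding, Marques, and Ribeiro [17] extended this justification to deterministic policies in continuous spaces, since random actions are often unacceptable in safety-critical systems. Their result rests on the theorem of Feinberg and Piunovskiy [8] that deterministic policies have a convex value image in non-atomic MDPs.

Two difficulties remain. First, that theorem produces a policy that is only measurable. It may imitate randomization by reading ever finer digits of the state, which defeats the purpose of determinism. Second, an implementation searches a restricted class, such as policies of bounded gain or policies built from finitely many features. Existing duality bounds for restricted classes assume that the class approximates every policy [5, 16]. We therefore ask how much switching determinism requires, and whether Lagrangian duality survives in a class that is *not* a good approximator.

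The obstacle is feedback. In a static problem, a few cuts split finitely many integrals in any prescribed ratio [9, 19]. In an MDP, the cuts change the state distribution against which the integrals are taken. We overcome this with a splitting theorem that is stable under changes of the density. Our contribution has four parts.

1. We prove that a mixture of deterministic policies can be purified exactly with a switching surface of bounded area (Theorem 1).
2. We show that every policy class whose members can be glued across a margin $\delta$ has duality gap $O(\delta)$. For $L$-Lipschitz policies this gives $O(1/L)$ (Theorem 2 and Corollary 1).
3. We prove a matching lower bound, and show that non-atomicity with bounded densities gives no rate at all (Theorem 3).
4. We show that, for Lipschitz problem data, restricting to $L$-Lipschitz policies costs $\Theta(L^{-1/2})$ in the worst case (Corollary 2 and Theorem 3). The approximation error therefore cannot explain the duality gap.

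**Related work.** Purification goes back to Dvoretzky, Wald, and Wolfowitz [6]. It was established for non-atomic MDPs in [7, 8], and [20] gives a recent convex-analytic derivation in the nonstationary case. These results do not control the regularity of the policy. Bounds on the number of switches are classical for static problems on an interval [9, 19], and we use [19] as a tool. Rounding schemes in mixed-integer optimal control reach higher accuracy by switching on finer grids [18].

For parametrized constrained reinforcement learning, Paternain et al. [16] compare the parametrized dual value with the unrestricted optimum. They assume that the class approximates every stochastic policy in total variation, which no deterministic class does. Chamon et al. [5] give approximation-based bounds for static constrained learning. Aubin and Ekeland [3] bound duality gaps for sums of independently chosen terms, a structure that feedback destroys. On the algorithmic side, the guarantees of [13, 17] with function approximation carry an approximation error, and Montenegro et al. [15] assume a saddle point within the parametrized class. Our results bound the duality gap within the class itself.

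## 2 Preliminaries

We consider a discounted constrained MDP $(S,A,p,u,b,\gamma,\rho)$. The state space is $S\subseteq\mathbb R^d$, and $A$ is a compact convex subset of a Euclidean space, with diameter $\Delta$. The transition kernel is $p$ and the initial distribution is $\rho$. The reward $u_0$ and utilities $u_1,\dots,u_m$ are Borel functions $S\times A\to[0,1]$, and the thresholds are $b_i\in[0,1]$. We write $H:=1/(1-\gamma)$.

Policies are stationary and Borel, and may be randomized unless we say otherwise. The visitation distribution and the normalized value vector of $\pi$ are

$$\mu^\pi(B):=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr{}_\pi(s_t\in B),\qquad V(\pi):=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^t u(s_t,a_t)\in[0,1]^{m+1}.$$

Our structural assumption is a quantitative form of non-atomicity.

**Assumption 1 (Regular visitation).** The set $S$ is a disjoint union of at most countably many half-open, axis-parallel cubes $C$ with sides $h_C$. There is $\kappa<\infty$ such that, for every policy $\pi$, the measure $\mu^\pi$ has a density satisfying

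$$\mu^\pi(s)\le e^{\|s-s'\|/h_C}\,\mu^\pi(s')\quad\text{for all }C\text{ and }s,s'\in C,\qquad\text{and}\qquad\sum_C\frac{\mu^\pi(C)}{h_C}\le\kappa .$$

### 2.1 Duality Gap of a Policy Class

For a class $\Pi$ of deterministic policies, define the primal and dual values

$$P(\Pi):=\sup\{V_0(\pi):\ \pi\in\Pi,\ V_i(\pi)\ge b_i\text{ for }1\le i\le m\},$$

$$D(\Pi):=\inf_{\lambda\in\mathbb R_+^m}\ \sup_{\pi\in\Pi}\Big[V_0(\pi)+\sum_{i=1}^m\lambda_i\big(V_i(\pi)-b_i\big)\Big].$$

The duality gap is $D(\Pi)-P(\Pi)\ge0$. We denote by $\Pi_L$ the class of $L$-Lipschitz maps $S\to A$.

**Assumption 2 (Feasibility).** There are $\tilde\pi\in\Pi$ and $\xi>0$ with $V_i(\tilde\pi)\ge b_i+\xi$ for $1\le i\le m$.

### 2.2 Systems with Additive Noise

Noise alone can supply the required smoothness; see Appendix B.1 for the proof.

**Lemma 1 (Sufficient conditions).** Let $S=\mathbb R^d$. Assumption 1 holds in each of the following cases.

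(a) The measures $\rho$ and $p(\cdot\mid s,a)$ all have densities with $\kappa$-Lipschitz logarithms.

(b) Each of these measures is the convolution of a probability measure with $N(0,\sigma^2I)$, and $\int\|s\|\,\mu^\pi(ds)\le S_{\max}$ for all $\pi$. In this case one can take $\kappa=9S_{\max}/\sigma^2$.

Consider $s_{t+1}=f(s_t,a_t)+\omega_t$ with a Borel drift $f$ and an initial state perturbed by the same noise. Case (a) covers Laplace, logistic, and Student noise. Case (b) covers nondegenerate Gaussian noise when the state is bounded in mean. This includes the linear dynamics $f(s,a)=B_0s+B_1a$ of [17] whenever $\rho$ has a finite mean and the spectral radius of $\gamma B_0$ is below one.

## 3 Method and Theory

We write $\mathrm{TV}(v;Z)$ for the total variation of a function $v$ on the interior of $Z$, and $\mathrm{Per}(E;Z):=\mathrm{TV}(1_E;Z)$ for the perimeter of a set. For a regular set, this is the area of its boundary inside $Z$. In dimension one it counts switching points. For $k\ge1$, set

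$$\eta_k:=\frac1{400k^2},\qquad N_k:=5120\,k^7,$$

and let $N:=N_{m+1}$ and $K:=\lceil6\sqrt d/\eta_{m+1}\rceil$. We divide each cube of Assumption 1 into $K^d$ equal cubes, called *cells*.

### 3.1 Exact Purification

**Theorem 1 (Bounded switching surface).** Let Assumption 1 hold. Let $\pi_1,\dots,\pi_n$ be deterministic policies and let $\alpha$ be a probability vector. There are Borel sets $E_1,\dots,E_{n-1}$ with the following properties, where $E_n:=S$ and $J(s):=\min\{j:s\in E_j\}$.

(i) The deterministic policy $\pi^J(s):=\pi_{J(s)}(s)$ satisfies
$$V(\pi^J)=\sum_{j=1}^n\alpha_jV(\pi_j).$$

(ii) In every cell $Z$, of side $\ell$, we have $\mathrm{Per}(E_j;Z)\le N\ell^{d-1}$ for all $j$.

Theorem 1 states that randomization can be removed with no loss and without chattering; see Appendix B.3 for the proof. By Carathéodory's theorem, $n\le m+2$ policies suffice. Counting the walls of the cells, the switching area per unit volume in a cube $C$ is then at most $((m+1)N+d)K/h_C$. In dimension one, $O(m^{10})$ switching points per cube suffice. Given the cubes, these bounds do not depend on the discount factor, the rewards, or the policies being mixed.

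### 3.2 Stable Splitting

Suppose a policy chooses between two alternatives using a coin with bias $w(s)$. Replacing the coin by the indicator of a set $E$ changes the value vector by

$$\int_S\mu^{E}(s)\,\big(1_E(s)-w(s)\big)\,\phi(s)\,ds, \tag{1}$$

where $\phi$ is a fixed vector of action-value differences and $\mu^E$ is the visitation density of the *new* policy. On a cell, $\mu^E$ is nearly constant. Treating it as constant leaves an error proportional to the cell size, and shrinking the cells increases the switching area. Instead we build a family of sets whose values surround zero robustly enough to withstand every admissible density.

Let $I:=(0,1)^d$, and let $\|g\|_*$ be the larger of the supremum norm and the Lipschitz constant of $g$ on $I$.

**Lemma 2 (Stable splitting).** Let $\phi:I\to\mathbb R^k$ have linearly independent components in $L^1(I)$, and let $0<\theta\le1/2$. There are an invertible matrix $T$ and Borel sets $E_t\subseteq I$, indexed by $t\in[-1,1]^k$, such that:

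(i) the map $t\mapsto1_{E_t}$ is continuous in $L^1$, and $\mathrm{Per}(E_t;I)\le N_k$;

(ii) if $\|q-1\|_*\le\eta_k$, $\|g-1\|_*\le\eta_k$, and $|t_i|=1$, then
$$t_i\,\Big[T\int_I(q\,1_{E_t}-\theta g)\,\phi\Big]_i>0 .$$

Property (ii) is the sign condition of the Poincaré–Miranda theorem [14], and it holds for all $q$ and $g$ at once. A fixed-point argument can therefore make (1) vanish even though the density depends on the sets. The constants are uniform in $\theta$ and $\phi$, although $\phi$ may oscillate arbitrarily fast. The proof is in Appendix B.2.

## 4 Function Approximation

We call a class $\Pi$ of deterministic policies *$\delta$-gluable* if it has the following property. Let $\pi_1,\dots,\pi_n\in\Pi$ and $F_1,\dots,F_n\subseteq S$, and suppose that points in different sets are more than $\delta$ apart. Then some $\pi\in\Pi$ agrees with $\pi_j$ on $F_j$ for every $j$.

**Lipschitz policies.** The class $\Pi_L$ is $(\Delta/L)$-gluable. The map equal to $\pi_j$ on $F_j$ is $L$-Lipschitz on $\bigcup_jF_j$. Kirszbraun's theorem [12] extends it with the same constant, and projection onto $A$ does not increase that constant.

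**Local features.** Consider policies $G(\sum_i\vartheta_i\varphi_i(s))$ with a fixed Borel map $G$ into $A$, finitely many Borel features $\varphi_i$, and coefficients ranging over a product set. If every feature has support of diameter at most $\delta$, the class is $\delta$-gluable. Indeed, each support meets at most one $F_j$, and we copy its coefficient from $\pi_j$. Splines and tile codings have this form.

### 4.1 Non-Asymptotic Duality Gap

Let $C_{m,d}:=12(m+1)NKd^{3/2}=O(m^{10}d^2)$.

**Theorem 2 (Near-convexity and duality gap).** Let Assumption 1 hold and let $\Pi$ be $\delta$-gluable. For every $v$ in the convex hull of $\{V(\pi):\pi\in\Pi\}$, there is $\pi\in\Pi$ with
$$\|V(\pi)-v\|_\infty\le C_{m,d}\,H\kappa\delta .$$
If Assumption 2 also holds, then $D(\Pi)-P(\Pi)\le2C_{m,d}H\kappa\delta/\xi$.

**Corollary 1 (Lipschitz policies).** Let Assumptions 1 and 2 hold with $\Pi=\Pi_L$. Then
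$$D(\Pi_L)-P(\Pi_L)\ \le\ 2C_{m,d}\,\frac{\kappa\,\Delta}{(1-\gamma)\,\xi\,L}.$$

Corollary 1 states that the dual value is nearly attained by an exactly feasible policy with the *same* Lipschitz bound. No concavity is assumed and no approximation error appears; see Appendix B.4 for the proof of Theorem 2. The result also applies to stochastic policies with a Lipschitz parameter in a compact convex set, such as Gaussian policies with bounded Lipschitz mean. One regards the parameter as the action, and Assumption 1 is inherited.

### 4.2 Price of Smoothness

Let $P^\star$ be the constrained optimum over all policies. Corollary 1 reduces the loss $P^\star-P(\Pi_L)$ to an unconstrained approximation problem; see Appendix B.5.

**Corollary 2 (Near-optimality).** In the setting of Corollary 1, suppose that for every $a$ the maps $s\mapsto u_i(s,a)$ and $s\mapsto p(\cdot\mid s,a)\in L^1(S)$ are $B$-Lipschitz, with $B>0$. Then
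$$P^\star-P(\Pi_L)\le\frac H\xi\Big(12d\sqrt{\frac{B\Delta}{L}}+3C_{m,d}\frac{\kappa\Delta}{L}\Big).$$

## 5 Lower Bounds

**Theorem 3 (Sharpness).** Each of the following holds for some MDP with one constraint.

(a) For any $d\ge1$, $\gamma\in[0,1)$, $\kappa,\Delta,L>0$, and $\xi\in(0,1/2]$, Assumptions 1 and 2 hold with these parameters and
$$D(\Pi_L)-P(\Pi_L)\ge\min\Big\{\frac14,\ \frac1{16\sqrt d}\cdot\frac{\kappa\,\Delta}{(1-\gamma)\,\xi\,L}\Big\}.$$

(b) For any $\gamma\in(0,1)$ and $L>0$, we have $S=[0,2)$ and $A=[-1,1]$, the initial and transition densities are at most $2$, Assumption 2 holds with $\xi=\gamma/2$, and $D(\Pi_L)-P(\Pi_L)\ge\gamma/4$.

(c) For any $L\ge1$, the hypotheses of Corollary 2 hold with $d=H=\kappa=\xi=B=1$ and $\Delta=2$, and $P^\star-P(\Pi_L)\ge1/(256\sqrt L)$.

The gap never exceeds one, so part (a) shows that for fixed $m$ and $d$ its worst-case order is
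$$\min\Big\{1,\ \frac{\kappa\Delta}{(1-\gamma)\xi L}\Big\}.$$
Part (b) shows that the non-atomicity assumption of [17] cannot replace Assumption 1. Part (c) shows that the exponent in Corollary 2 is optimal. Hence, for Lipschitz data, the worst-case duality gap is of the order of the *square* of the worst-case approximation error. The proof is in Appendix B.6.

## 6 Concluding Remarks

We have shown that smooth noise permits exact purification with a bounded switching surface, and we have determined the order of the duality gap over Lipschitz deterministic policies. The purification is an existence result: it uses a fixed-point theorem and does not give an efficient algorithm. The constants are large, and our bounds do not match in $m$ and $d$. Open directions include (i) computing the switching rule from rollouts; (ii) the optimal dependence on $m$ and $d$; and (iii) neural networks of fixed size, which our gluing condition does not cover.

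## Appendix A. Supporting Lemmas

On $I=(0,1)^d$ we omit the domain from $\mathrm{TV}$ and $\mathrm{Per}$. A *cut* is a hyperplane on which the first coordinate $s_1$ is constant. Finitely many cuts divide $I$ into open *slabs*. We use the following standard facts [2, Chapter 3].

- **(F1)** $\mathrm{TV}(v)=\int_{\mathbb R}\mathrm{Per}\{v>z\}\,dz$, and $\mathrm{Per}(E\cap F)\le\mathrm{Per}(E)+\mathrm{Per}(F)$.
- **(F2)** If $|v|\le1$ and $c$ cuts divide $I$ into slabs $W$, then $\mathrm{TV}(v)\le\sum_W\mathrm{TV}(v;W)+2c$.
- **(F3)** For Lipschitz $g$, $\mathrm{TV}(vg)\le\|g\|_\infty\mathrm{TV}(v)+\|v\|_\infty\mathrm{Lip}(g)$.
- **(F4)** For an open cube $Z$, $\int_{Z\cap(Z-z)}|v(s+z)-v(s)|\,ds\le\|z\|\,\mathrm{TV}(v;Z)$.

**Lemma 3 (Fair slicing).** Let $f_1,\dots,f_l\in L^1(I)$ and let $(\alpha_1,\dots,\alpha_n)$ be a probability vector. With at most $4l(n-1)$ cuts, one can partition $I$, up to a null set, into unions of slabs $W_1,\dots,W_n$ such that $\int_{W_j}f_i=\alpha_j\int_If_i$ for all $i,j$.

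*Proof.* The Stromquist–Woodall theorem [19] states that, given $r$ non-atomic probability measures on $[0,1]$ and $\alpha\in[0,1]$, some union of at most $r$ intervals has measure $\alpha$ under all of them. Apply it to the normalized $s_1$-marginals of the nonzero positive and negative parts of the $f_i$. This gives $W_1$ with at most $4l$ cuts. Restrict the functions to the remainder, rescale the weights, and repeat, intersecting each new set with the remainder. ∎

The next lemma uses a barycentric spanner [4] to choose coordinates adapted to the integrand.

**Lemma 4 (Adapted coordinates).** Let $\psi:I\to\mathbb R^k$ have linearly independent components in $L^1(I)$, and let $R\ge16$. There are functions $v_1,\dots,v_k:I\to\{-1,1\}$ with $\mathrm{TV}(v_i)\le R$ and an invertible matrix $T$ such that $T\int v_i\psi=e_i$ and

$$\Big\|T\int v\psi\Big\|_\infty\le4\|v\|_\infty+\frac{8\,\mathrm{TV}(v)}{R} \tag{2}$$

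for every bounded $v$ of bounded variation.

*Proof.* Let $\mathcal S$ be the set of $\{-1,1\}$-valued functions with total variation at most $R$. It contains $1$, and it contains $2\cdot1_B-1$ for every sufficiently small cube $B\subset I$. If $y$ is orthogonal to all the vectors $\int v\psi$ with $v\in\mathcal S$, then $y^\top\psi$ integrates to zero on all small cubes, so $y=0$. These vectors thus form a bounded spanning set of $\mathbb R^k$.

Choose $v_1,\dots,v_k\in\mathcal S$ for which $|\det(\int v_1\psi,\dots,\int v_k\psi)|$ is at least half its supremum, and let $T$ be the inverse of this matrix. Cramer's rule gives $\|T\int v\psi\|_\infty\le2$ on $\mathcal S$. If $\mathrm{Per}(E)\le R/2$, then $1_E$ is the average of two members of $\mathcal S$, so $\|T\int_E\psi\|_\infty\le2$.

Now let $E$ have finite perimeter. Cut at the quantiles of the $s_1$-marginal of its perimeter measure. This gives at most $1+4\,\mathrm{Per}(E)/R$ open slabs $W$, each with $\mathrm{Per}(E;W)\le R/4$. By (F2), $\mathrm{Per}(E\cap W)\le R/4+4\le R/2$. Summing over the slabs,
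$$\Big\|T\int_E\psi\Big\|_\infty\le2+\frac{8\,\mathrm{Per}(E)}R.$$
Finally, write $v=\int_0^{\|v\|_\infty}(1_{\{v>z\}}-1_{\{v\le-z\}})\,dz$ and apply (F1). ∎

**Lemma 5 (Coupling).** If the policies $\pi$ and $\pi'$ agree outside a Borel set $B$, then
$$\|V(\pi)-V(\pi')\|_\infty\le H\mu^\pi(B)\qquad\text{and}\qquad\|\mu^\pi-\mu^{\pi'}\|_1\le2H\mu^\pi(B).$$

*Proof.* Couple the trajectories until their first visit to $B$. The state-action pairs at time $t$ differ with probability at most $\sum_{r\le t}\Pr_\pi(s_r\in B)$. Multiplying by $(1-\gamma)\gamma^t$ and summing over $t$ gives $H\mu^\pi(B)$. ∎

## Appendix B. Proofs

### B.1 Proof of Lemma 1

Each $\mu^\pi$ is a mixture of $\rho$ and the measures $p(\cdot\mid s,a)$. In case (a), the inequality $q(s)\le e^{\kappa\|s-s'\|}q(s')$ passes to mixtures, so a grid of side $1/\kappa$ works.

In case (b), $\mu^\pi$ is the law of $X+\sigma\omega$, with $\omega$ standard Gaussian and independent of $X$. Convexity and symmetry give $\mathbb E\|X\|\le S_{\max}$ and $\sigma\sqrt{2d/\pi}\le\sigma\mathbb E\|\omega\|\le S_{\max}$. In particular, $\Pr(\|X\|\le2S_{\max})\ge1/2$.

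Put $y(s):=\mathbb E[X-s\mid X+\sigma\omega=s]=\sigma^2\nabla\log\mu^\pi(s)$. As in [10], Jensen's inequality for this conditional law gives
$$e^{\|y(s)\|^2/2\sigma^2}\le\frac1{\mathbb E\,e^{-\|X-s\|^2/2\sigma^2}}\le2e^{(\|s\|+2S_{\max})^2/2\sigma^2}.$$
Hence $\|\nabla\log\mu^\pi(s)\|\le(\|s\|+2S_{\max}+2\sigma)/\sigma^2$.

Take a grid of side $\sigma$. On each grid cube let $G$ be the supremum of this bound, and subdivide into cubes $C$ of side $\sigma/\lceil\sigma G\rceil$. The first condition of Assumption 1 follows. For $s\in C$,
$$\frac1{h_C}\le\frac{\|s\|+2S_{\max}+4\sigma\sqrt d}{\sigma^2}.$$
Integrating against $\mu^\pi$ gives at most $9S_{\max}/\sigma^2$. ∎

### B.2 Proof of Lemma 2

Set $M:=512k^3$ and $R:=5k^3M$, so that $N_k=2kR$.

**Step 1: Reduction to a half.** Apply Lemma 4 to $\phi$, obtaining $v_1^0,\dots,v_k^0$ and $T_0$. Lemma 3 gives a union of slabs $U$, with $\mathrm{Per}(U)\le8k^2$, such that
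$$\int_U\phi=2\theta\int\phi,\qquad\int_Uv_i^0\phi=2\theta\int v_i^0\phi\quad(1\le i\le k). \tag{3}$$
The vectors $\int_Uv_i^0\phi$ form a basis, so $\phi1_U$ has linearly independent components. Apply Lemma 4 to $\phi1_U$, obtaining $v_1,\dots,v_k$ and $T$. The map $\Psi(v):=T\int_Uv\phi$ then satisfies the bound (2).

For Lipschitz $f$, we have $\int f\phi=\sum_iy_i\int v_i^0\phi$ with $y=T_0\int f\phi$, and (2) gives $|y_i|\le5\|f\|_*$. Also $\|\Psi(v_i^0)\|_\infty\le12$ by (2). Using (3),
$$\Big\|2\theta\,T\int f\phi\Big\|_\infty=\Big\|\sum_iy_i\Psi(v_i^0)\Big\|_\infty\le60k\|f\|_*. \tag{4}$$

**Step 2: Pieces with small excursions.** Apply Lemma 3 to the $k^2$ components of the functions $v_i\phi1_U$, with $kM$ equal weights. This uses $c\le4k^3M$ cuts and gives pieces $W_{ij}$, for $1\le i\le k$ and $1\le j\le M$, with
$$\Psi(v_i1_{W_{ij}})=\frac{e_i}{kM}. \tag{5}$$
A part of a piece may contribute much more than the whole piece. We measure this by
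$$\epsilon_{ij}:=\max_{0\le z\le1}\big\|\Psi(v_i1_{W_{ij}\cap\{s_1<z\}})\big\|_\infty.$$

Fix $i$ and a coordinate $l$. For any signs and any thresholds $z_1,\dots,z_M$, consider
$$v=\sum_{j=1}^M\pm\,v_i1_{W_{ij}\cap\{s_1<z_j\}}.$$
At most $c+M\le R$ cuts divide $I$ into slabs on each of which $v$ equals $v_i$, $-v_i$, or $0$. By (F2), $\mathrm{TV}(v)\le3R$, so (2) gives $|\Psi_l(v)|\le28$. Optimizing the signs and thresholds, and then summing over $l$, yields $\sum_j\epsilon_{ij}\le28k$. After relabeling the pieces within each group $i$,
$$\epsilon_{ij}\le\frac{56k}M\qquad\text{for }j\le M/2. \tag{6}$$

**Step 3: The family.** Define $\chi_t:I\to\{-1,1\}$ as follows. For $j>M/2$, let $\chi_t=(-1)^jv_i$ on $W_{ij}$. By (5), these pieces contribute zero in total to $\Psi(\chi_t)$. For $j\le M/2$ and $s\in W_{ij}$, let
$$\chi_t(s)=\begin{cases}v_i(s)&\text{if }s_1<\frac M4(t_i+1)-(j-1),\\-v_i(s)&\text{otherwise.}\end{cases}$$
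As $t_i$ moves from $-1$ to $1$, these pieces change from $-v_i$ to $v_i$, one at a time.

At most one piece in each group is partly changed. By (5) and (6), the contribution of group $i$ to $\Psi(\chi_t)$ is therefore within $112k/M$ of a multiple of $e_i$. If $|t_i|=1$, it is exactly $t_ie_i/(2k)$. Thus
$$t_i\Psi_i(\chi_t)\ge\frac1{2k}-\frac{112k^2}M\ge\frac1{4k}\qquad\text{when }|t_i|=1. \tag{7}$$

By (F2), $\mathrm{TV}(\chi_t)\le kR+2(c+k)\le3kR$. Define $E_t:=U\cap\{\chi_t=1\}$. These sets vary continuously in $L^1$, and $\mathrm{Per}(E_t)\le8k^2+\frac32kR\le N_k$. This proves (i).

**Step 4: Stability.** Since $2\cdot1_{E_t}=1_U(1+\chi_t)$, the first identity in (3) gives
$$2T\int(q1_{E_t}-\theta g)\phi=\Psi(\chi_t)+\Psi\big((q-1)(1+\chi_t)\big)-2\theta\,T\int(g-1)\phi.$$
By (2) and (F3), the second term has norm at most
$$8\eta_k+\frac{8(3kR\eta_k+2\eta_k)}R\le33k\eta_k.$$
By (4), the third has norm at most $60k\eta_k$. Since $93k\eta_k<1/(4k)$, inequality (7) proves (ii). ∎

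### B.3 Proof of Theorem 1

Call $w:S\to[0,1]$ *regular* if, on every cube $C$, each of $w$ and $1-w$ either vanishes identically or has a $(2/h_C)$-Lipschitz logarithm.

**Step 1: Removing one coin.** Let $\pi^0,\pi^1$ be any policies and let $w$ be regular. Write $\pi[w]:=w\pi^1+(1-w)\pi^0$ for the statewise randomization. We claim that some set $E$ satisfying the perimeter bound (ii) has $V(\pi[1_E])=V(\pi[w])$.

Let $Q$ be the vector of unnormalized action-value functions of $\pi[w]$, and define the bounded function
$$\phi(s):=\int_AQ(s,a)\,(\pi^1-\pi^0)(da\mid s).$$
By the performance difference lemma [11], $V(\pi[1_E])-V(\pi[w])$ equals (1), with $\mu^E=\mu^{\pi[1_E]}$. We will make the integral vanish on every cell.

Fix a cell $Z$ with center $c_Z$. If $w$ is identically $0$ or $1$ on $Z$, take $1_E=w$ there. Otherwise, if $\phi=0$ almost everywhere on $Z$, take $E\cap Z=\emptyset$. Such cells contribute zero.

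On each remaining cell, let $\phi_Z$ be a maximal subfamily of the components of $\phi$ that is linearly independent in $L^1(Z)$. It has $k_Z\le m+1$ members. Rescale $Z$ to $I$.

- If $w(c_Z)\le1/2$, apply Lemma 2 to $\phi_Z$ with $\theta=w(c_Z)$.
- If $w(c_Z)>1/2$, apply it with $\theta=1-w(c_Z)$, then complement the sets and negate the matrix. This uses $1_{Z\setminus E}-w=-(1_E-(1-w))$ on $Z$.

We obtain a matrix $T_Z$ and subsets of $Z$ indexed by $t_Z\in[-1,1]^{k_Z}$. For $t$ in the product $\mathcal T:=\prod_Z[-1,1]^{k_Z}$, let $E(t)$ be the resulting subset of $S$. Every $E(t)$ satisfies (ii). Define
$$F_Z(t):=T_Z\int_Z\mu^{E(t)}\,(1_{E(t)}-w)\,\phi_Z.$$

Each $F_Z$ is continuous in the product topology. Indeed, if $t'\to t$, the volume of $E(t')\triangle E(t)$ tends to zero in every cell. Its $\mu^{E(t)}$-measure then tends to zero by dominated convergence over the cells. Lemma 5 gives $\mu^{E(t')}\to\mu^{E(t)}$ in $L^1$.

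We next show that
$$t_{Z,i}\,F_{Z,i}(t)\ge0\qquad\text{whenever }|t_{Z,i}|=1. \tag{8}$$
If $\mu^{E(t)}$ vanishes on $Z$, then $F_Z(t)=0$. Otherwise the density is positive throughout $Z$. Put
$$q:=\frac{\mu^{E(t)}}{\mu^{E(t)}(c_Z)},\qquad g:=\frac{q\,w}{w(c_Z)},$$
with $1-w$ in place of $w$ in the complemented case. After rescaling, $\log q$ and $\log g$ vanish at the center and are $(3/K)$-Lipschitz. By the choice of $K$, they are bounded by $\eta_{m+1}/4$ and are $(\eta_{m+1}/2)$-Lipschitz. Hence $\|q-1\|_*$ and $\|g-1\|_*$ are at most $\eta_{m+1}\le\eta_{k_Z}$, and Lemma 2 gives (8).

Consider the map sending $t$ to $t-F(t)$, clipped coordinatewise to $[-1,1]$. It is a continuous self-map of the compact convex set $\mathcal T$, so it has a fixed point by the Schauder–Tychonoff theorem. At this point, $F_{Z,i}=0$ when $|t_{Z,i}|<1$, and $t_{Z,i}F_{Z,i}\le0$ when $|t_{Z,i}|=1$. By (8), $F=0$. Each $T_Z$ is invertible, and on $Z$ the components of $\phi$ are linear combinations of those of $\phi_Z$. Thus (1) vanishes, which proves the claim.

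**Step 2: From a mixture to coins.** Let $\mu_j:=\mu^{\pi_j}$ and $\bar\mu:=\sum_j\alpha_j\mu_j$. For $j<n$, define
$$w_j:=\frac{\alpha_j\mu_j}{\sum_{l\ge j}\alpha_l\mu_l},$$
with $w_j:=0$ where the denominator vanishes. The pointwise inequality in Assumption 1 is preserved by nonnegative combinations, so each $w_j$ is regular.

At state $s$, let $\bar\pi$ toss independent coins with biases $w_1(s),\dots,w_{n-1}(s)$. It plays $\pi_j(s)$ if the first success is at $j$, and $\pi_n(s)$ if there is none. Where $\bar\mu>0$, it selects $j$ with probability $\alpha_j\mu_j/\bar\mu$. Averaging the flow equations of the $\pi_j$ gives
$$\bar\mu=(1-\gamma)\rho+\gamma\iint p(\cdot\mid s,a)\,\bar\pi(da\mid s)\,\bar\mu(ds).$$
The right side is a contraction of $\bar\mu$ in total variation, so $\bar\mu=\mu^{\bar\pi}$. Consequently $V(\bar\pi)=\sum_j\alpha_jV(\pi_j)$.

With all other coins held fixed, the policy has the form $\pi[w_j]$. Apply Step 1 for $j=1,\dots,n-1$ in turn, replacing $w_j$ by $1_{E_j}$. The value vector never changes, and the final policy is $\pi^J$. ∎

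### B.4 Proof of Theorem 2

By Carathéodory's theorem, $v=\sum_{j=1}^n\alpha_jV(\pi_j)$ with $n\le m+2$ and $\pi_j\in\Pi$. Take $J$ from Theorem 1.

Let $r:=\sqrt d\,\delta$, and let $z$ be uniform on $[-r,r]^d$. Call $s$ *good* if $s+[-r,r]^d$ lies in the interior of its cell and $\Pr(J(s+z)\ne J(s))<1/4$. If two good points $s,s'$ have different labels, the laws of $s+z$ and $s'+z$ are more than $1/2$ apart in total variation. That distance is at most
$$\frac{\|s-s'\|_1}{2r}\le\frac{\|s-s'\|}{2\delta},$$
so $\|s-s'\|>\delta$. By gluability, some $\pi\in\Pi$ agrees with $\pi^J$ at all good points.

Consider a cell of side $\ell=h_C/K$. The first requirement for being good fails on a fraction at most $2dr/\ell$ of its volume. By (F4), Theorem 1(ii), and Markov's inequality, the second excludes a further fraction at most $4(m+1)N\sqrt d\,r/\ell$. The total fraction is at most
$$\frac{6(m+1)NKd^{3/2}\,\delta}{h_C}.$$
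Every visitation density varies by a factor at most $e^{\sqrt d/K}\le2$ on a cell. Summing over cells, the points that are not good have $\mu^{\pi^J}$-measure at most $C_{m,d}\kappa\delta$. Lemma 5 now gives $\|V(\pi)-v\|_\infty\le\varepsilon:=C_{m,d}H\kappa\delta$.

For the duality gap, let $\mathcal V$ be the closed convex hull of the value image of $\Pi$. By the minimax theorem,
$$D(\Pi)=\max\{v_0:\ v\in\mathcal V,\ v_i\ge b_i\text{ for }1\le i\le m\}.$$
Let $v^\star$ be a maximizer. The gap is at most one, so we may assume $\varepsilon<\xi$. Fix $\varepsilon'\in(\varepsilon,\xi)$ and put $\tau:=\varepsilon'/\xi$. By the first part, some $\pi\in\Pi$ has value within $\varepsilon'$ of $(1-\tau)v^\star+\tau V(\tilde\pi)$. This policy is feasible, and
$$V_0(\pi)\ge D(\Pi)-\tau-\varepsilon'\ge D(\Pi)-2\varepsilon'/\xi.$$
Let $\varepsilon'\downarrow\varepsilon$. Corollary 1 is the case $\delta=\Delta/L$. ∎

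### B.5 Proof of Corollary 2

The dual function of $\Pi_L$ is continuous, is at most $1$ at zero, and is at least $\xi\|\lambda\|_1$. It therefore has a minimizer $\lambda$ with $1+\|\lambda\|_1\le2/\xi$. Consider the reward
$$\bar u:=\frac{u_0+\sum_i\lambda_iu_i}{1+\|\lambda\|_1}\in[0,1].$$
Its Bellman operator preserves the $BH$-Lipschitz functions with values in $[0,H]$, since $B+\gamma BH=BH$. Let $W$ be its fixed point and $Q$ the corresponding action-value function. Both are $BH$-Lipschitz in the state. By telescoping, the normalized $\bar u$-value of any policy $\pi$ equals
$$(1-\gamma)\int W\,d\rho-\mathbb E_{s\sim\mu^\pi,\,a\sim\pi}\big[W(s)-Q(s,a)\big],\qquad\text{where }0\le W-Q\le H. \tag{9}$$

Put $\delta:=\Delta/L$ and $\omega:=\sqrt{\delta/B}$. Divide each cell, of side $\ell$, into equal cubes of side $\ell':=\ell/\lceil\ell/\omega\rceil$. On each such cube choose a constant action that is $BH\omega$-optimal at the center. It satisfies $W-Q\le2BH\sqrt d\,\omega$ throughout the cube.

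Discard the points within $\delta$ of the boundary of their cube. They form a fraction at most $2d\delta/\ell'\le2d\delta(1/\omega+1/\ell)$. On the remaining points the chosen actions define an $L$-Lipschitz map, which extends to some $\pi\in\Pi_L$. For this policy the expectation in (9) is at most
$$2BH\sqrt d\,\omega+4dH\delta\Big(\frac1\omega+K\kappa\Big)\le6dH\sqrt{B\delta}+4dKH\kappa\delta.$$
Weak duality over all policies, at the multiplier $\lambda$, gives
$$P^\star\le D(\Pi_L)+\frac2\xi\big(6dH\sqrt{B\delta}+4dKH\kappa\delta\big).$$
Apply Corollary 1 and use $8dK\le C_{m,d}$. ∎

### B.6 Proof of Theorem 3

**Part (a).** Let $S$ consist of two disjoint cubes of side $1/\kappa$, a live cube and a trap. Let $A=[0,\Delta]$, and let $\rho$ be uniform on the live cube. From the live cube, the actions $0$ and $\Delta$ lead to a uniform live state. Every other state-action pair leads to a uniform state in the trap. Assumption 1 holds.

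On the live cube, let $(u_0,u_1)=(0,1)$ at action $0$ and $(1,1-2\xi)$ at action $\Delta$. Set $u=0$ elsewhere, and $b_1=1-\xi$. The constant policy $0$ has margin $\xi$. The two constant policies $0$ and $\Delta$ have average value $(1/2,b_1)$, so $D(\Pi_L)\ge1/2$.

Let $\pi\in\Pi_L$ be feasible with $V_0(\pi)\ge1/4$. Let $x_0$, $x_\Delta$, and $z$ be the fractions of the live cube on which $\pi$ equals $0$, equals $\Delta$, and lies strictly between. The live cube has visitation probability $y=(1-\gamma)/(1-\gamma+\gamma z)$, and
$$V_0=yx_\Delta,\qquad V_1=y(1-z)-2\xi V_0=1-\frac z{1-\gamma+\gamma z}-2\xi V_0.$$
Feasibility therefore implies
$$V_0\le\frac12-\frac{\min\{1,Hz\}}{4\xi}. \tag{10}$$
We have $x_\Delta\ge1/4$. Also $1-\xi\le V_1\le1-2\xi(1-x_0)$, so $x_0\ge1/2$.

Let $X,Y$ be independent uniform live states. The gradient of $\pi$ vanishes almost everywhere on $\{\pi\in\{0,\Delta\}\}$. Changing one coordinate at a time gives
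$$\frac\Delta4\le2\Delta x_0x_\Delta\le\mathbb E|\pi(X)-\pi(Y)|\le\frac1\kappa\,\mathbb E\|\nabla\pi(X)\|_1\le\frac{\sqrt d\,Lz}\kappa.$$
Thus $z\ge\kappa\Delta/(4\sqrt dL)$. Every feasible policy in $\Pi_L$ either has $V_0<1/4$ or satisfies (10) with this bound on $z$, which proves (a).

**Part (b).** Let $\rho$ be uniform on $[0,1)$. Divide $[1,2)$ into an even number of equal intervals shorter than $1/L$, and assign them alternately to $S_+$ and $S_-$. From $[0,1)$, a positive action leads to a uniform state in $S_+$, and any other action leads to a uniform state in $S_-$. From $S_\pm$, the next state is uniform in the same set. Let
$$u_0=1\{s\in S_+,\ a=1\},\qquad u_1=1\{s\in S_-,\ a=-1\},\qquad b_1=\gamma/2.$$
The constant policies $1$ and $-1$ have values $(\gamma,0)$ and $(0,\gamma)$. Hence Assumption 2 holds with $\xi=\gamma/2$, and $D(\Pi_L)\ge\gamma/2$.

For $\pi\in\Pi_L$, let $x_\pm$ be the probability of entering $S_\pm$, and let $y_\pm$ be the fraction of $S_\pm$ on which $\pi=\pm1$. The policy cannot take both values $\pm1$ on a pair of adjacent intervals, so $y_++y_-\le1$. Feasibility requires $x_-y_-\ge1/2$, which forces $x_+,y_+\le1/2$. Therefore $V_0(\pi)=\gamma x_+y_+\le\gamma/4$.

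**Part (c).** Take $\gamma=0$, $S=[0,1)$, $A=[-1,1]$, uniform initial and transition distributions, $u_1\equiv1$, and $b_1=0$. Let $h:=1/(4\lceil\sqrt L\rceil)$. Let $\psi$ be the triangle wave of period $4h$, with slopes $\pm1$ and values in $[-h,h]$. Set
$$u_0(s,a)=\tfrac14\big(1+2a^2+a\psi(s)\big).$$
Relative to the best action, the loss at $(s,a)$ is $\frac12(1-a^2)+\frac14(|\psi(s)|-a\psi(s))$.

Fix $\pi\in\Pi_L$ and one period. If $\pi$ takes both a value at least $1/2$ and a value at most $-1/2$, then $|\pi|\le1/2$ on an interval of length at least $1/L$. The integrated loss is then at least $3/(8L)\ge h^2/8$. Otherwise $\pi<1/2$ throughout the period, or $\pi>-1/2$ throughout. The positive and negative parts of $\psi$ each have integral $h^2$ over a period, so the loss is again at least $h^2/8$. Summing over the $1/(4h)$ periods gives
$$P^\star-P(\Pi_L)\ge\frac h{32}\ge\frac1{256\sqrt L}.\qquad∎$$
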